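# Gibbs sampling of normal distributions beyond the Chebyshev rate, using correlated noise and matrix polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fox and Parker turned a second-order accelerated solver, built on one symmetric splitting of an $n\times n$ precision matrix $A$, into a sampler with the same error polynomial. We improve the scope and the rate of this theorem by correlating the noise between iterations. First, take any linear iteration with scalar coefficients and any number of splittings, symmetric or not. It can be made into a sampler for all targets, using only the noise supplied with its splittings, if and only if it is a descent method even for indefinite $A$. Second, matrix coefficients beat Chebyshev acceleration when one target is sampled repeatedly. After a one-off set-up, the cost per sample is governed by the $(r+1)$st smallest eigenvalue rather than the smallest, and no eigenvectors are stored. At the extreme, if $A$ has $O(n)$ non-zero entries, a set-up of $O(n^2)$ flops gives exact samples at $O(n^{3/2}\log n)$ flops each, whatever the condition number. The underlying trade-off is optimal, up to logarithms, among exact linear samplers that use $A$ only through products. All counts assume exact arithmetic.

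## 1 Introduction

Gibbs sampling from a normal distribution has long been understood as Gauss-Seidel iteration with added noise (Adler, 1981; Goodman and Sokal, 1989; Roberts and Sahu, 1997). Fox and Parker (2014, 2017) extended this correspondence to polynomial acceleration. Their main theorem (2017, Theorem 5 and Corollary 6 in the arXiv version) starts from a convergent second-order solver based on a symmetric splitting $A=M-N$. It prescribes independent noise vectors that make the solver into a sampler with the same error polynomial. With Chebyshev polynomials, each nearly independent sample takes order $\sqrt\kappa$ sweeps, where $\kappa$ is the condition number of $M^{-1}A$.

That theorem has two limitations. It covers one symmetric splitting and one form of recursion, and applies only when the prescribed noise covariances are positive semidefinite. Also, a single small eigenvalue imposes the cost $\sqrt\kappa$ on every sample, however many are drawn.

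Allowing the noise to be correlated between iterations gives the following results, in exact arithmetic. Here $W\ge n$ is the cost of a sweep and $\tilde O$ hides logarithmic factors.

1. There is a necessary and sufficient condition for a solver with scalar coefficients to yield a sampler, valid for all targets, with the same error operator (Theorem 2).
2. If $W\le n^2$, then after a set-up of $O(nW)$ flops each *exact* sample costs $O(n\sqrt W\log n)$ flops, for every positive definite $A$ (Theorem 4 and Corollary 5).
3. That cost is optimal up to a factor $\log n$ among exact linear samplers that use $A$ only through products (Theorem 6).
4. For splittings such as symmetric successive over-relaxation (SSOR), suppose that at most $r$ eigenvalues of $M^{-1}A$ are known to lie below $\theta$. Then $t\le\sqrt W$ accurate samples cost $\tilde O((t+r)W/\sqrt\theta)$ flops, *including set-up*, in place of $\tilde O(tW\sqrt\kappa)$ (Theorem 7 and Corollary 8).

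### 1.1 Context and overview of results

Vono et al. (2022) review samplers for large normal distributions. Cholesky sampling (Rue, 2001) is exact, but for a general sparse matrix the factor fills in and each sample costs order $n^2$ flops. Krylov samplers (Parker and Fox, 2012; Aune et al., 2013; Chow and Saad, 2014) avoid the fill-in, but may need $n$ products with $A$ per sample.

For a *single* sample and $M=I$, the worst case is essentially settled. Chewi et al. (2023) reach total variation error $\varepsilon$ with $O(\min\{n,\sqrt\kappa\log(n/\varepsilon)\})$ products. Zhou and Suzuki (2026) show that order $\min\{n,\sqrt\kappa\log(1+n/(\sqrt\kappa\varepsilon))\}$ products are necessary. These bounds leave room to reduce the cost of the later samples. For sparse $A$ we obtain order $\sqrt n/\log n$ exact samples for the worst-case price of one.

Small eigenvalues are classically removed by deflation (Nicolaides, 1987), whose stochastic form is the coarse-space update of Goodman and Sokal (1989). With $r$ stored eigenvectors, each use costs $nr$ flops. Chen et al. (2025) reduce the number of products for several samples by block Lanczos iteration, which also works with dense blocks of vectors. We keep the coarse space implicit, as Dereziński et al. (2025) do for large eigenvalues of linear systems.

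The closest precursor of Theorem 4 is the block Krylov solver of Eberly et al. (2007); see also Peng and Vempala (2021). They apply the inverse of a sparse matrix in $\tilde O(n^{3/2})$ operations after preprocessing, and we borrow their sparse starting block and diagonal scaling. Their solver, combined with a rational approximation to $x^{-1/2}$, would give approximate samples, with one set-up per pole and costs depending on conditioning and accuracy. We construct an exact square root, and prove that the trade-off is sharp.

Serially correlated noise appears in the integrator of Leimkuhler and Matthews (2013), and Dogariu (2026) realizes a covariance polynomial as a sum of squares. The proof of Theorem 2 adapts the Gram matrix method of Drori and Teboulle (2014) and the separation arguments used for non-commutative sums of squares (Helton et al., 2012).

### 1.2 Structure of the paper

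Section 2 reviews the Chebyshev sampler. Section 3 determines which scalar iterations yield samplers. Section 4 treats matrix coefficients, and Section 5 compares operation counts. The longer proofs are in the Appendix.

## 2 Sampling with matrix splittings

### 2.1 Error operators

The target is $\pi=\mathrm N(\mu,A^{-1})$, where $A$ is symmetric positive definite (SPD) of order $n\ge2$ and $\mu=A^{-1}b$. We write $\|x\|_A^2=x^TAx$ and use the same symbol for the induced matrix norm. An arithmetic operation, an elementary function, or a scalar uniform or normal draw counts as one flop.

Each sampler below acts as $y'=\mu+E(y-\mu)+\eta$, with $\eta$ centred, normal and independent of $y$. The matrix $E$ is the error operator of the solver obtained by omitting the noise. The sampler preserves $\pi$ exactly when $\operatorname{Var}\eta=A^{-1}-EA^{-1}E^T$. In that case
$$
\mathbb Ey'-\mu=E(\mathbb Ey-\mu),\qquad \operatorname{Var}y'-A^{-1}=E(\operatorname{Var}y-A^{-1})E^T. \tag{1}
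$$
If the spectral radius $\varrho(E)$ is below one, repeated application converges in distribution to $\pi$. The convergence factor is $\varrho(E)$ for the mean and $\varrho(E)^2$ for the covariance.

### 2.2 The Chebyshev accelerated sampler

Fox and Parker (2017) study the iteration
$$
y^{(j+1)}=(1-\alpha_j)y^{(j-1)}+\alpha_jy^{(j)}+\alpha_j\tau_jM^{-1}(c^{(j)}-Ay^{(j)}),\qquad\alpha_0=1, \tag{2}
$$
with independent $c^{(j)}$ whose covariances are linear combinations of $M$ and $N$. We use it in the following setting.

**Assumption S.** $A=M-N$ with $M$ SPD and $N\succeq0$. A *sweep* consists of a product with $A$, a solve with $M$, a draw from each of $\mathrm N(0,M)$ and $\mathrm N(0,N)$, and $O(n)$ further flops. It costs at most $W\ge n$ flops.

SSOR satisfies this with $W$ proportional to the number of non-zero entries of $A$. The matrix $B=M^{-1}A$ is self-adjoint in the $A$ inner product, with eigenvalues $0<\lambda_1\le\dots\le\lambda_n\le1$.

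Let $T_d$ be the Chebyshev polynomial of degree $d$. Since $\cosh x\le1+x^2$ on $[0,1]$,
$$
T_d(x)\ge\tfrac12e^{d\sqrt\theta}\qquad(x\ge1+\theta,\ 0<\theta\le1). \tag{3}
$$

**Lemma 1** (Fox and Parker). *Under Assumption S, let $0<\theta\le\frac12$ and $\xi=(2+\theta)/(2-\theta)$. In (2) take $\tau_j=\tau=4/(2+\theta)$, $\alpha_j=2\xi T_j(\xi)/T_{j+1}(\xi)$ for $j\ge1$, and*
$$
c^{(j)}\sim\mathrm N\Big(b,\ \tfrac{2-\alpha_j}{\alpha_j}\big(\tfrac\theta2M+N\big)\Big).
$$
*Then $d$ steps preserve $\pi$. Their error operator is $Q_d(B)$, where $|Q_d|\le1$ on $[0,1]$ and $|Q_d|\le2e^{-d\sqrt\theta}$ on $[\theta/2,1]$.*

**Proof.** The Chebyshev recursion gives $1\le\alpha_j<2$ and $Q_d(\lambda)=T_d(\xi(1-\tau\lambda))/T_d(\xi)$. The bounds follow from (3). With $X=I-\tau B$, the noise added at step $j$ has covariance $\alpha_j(2-\alpha_j)(I-X^2)A^{-1}$. If $y^{(0)}\sim\pi$, induction gives $\operatorname{Var}y^{(j)}=A^{-1}$ and $\operatorname{Cov}(y^{(j)},y^{(j-1)})=XA^{-1}$. $\Box$

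## 3 Equivalence of descent methods and samplers

### 3.1 General iterations

We describe a splitting by $R=M^{-1}$, and allow singular $R$ so as to include updates of a single block. A splitting comes with *sources*, which are covariance matrices from which we can draw. There are three types.

- **General.** $R$ is arbitrary. The source is $R+R^T-RAR^T$, which corresponds to the usual noise $c\sim\mathrm N(0,M^T+N)$.
- **Symmetric on $[\alpha,\beta]$**, where $-\infty\le\alpha<\beta\le\infty$ and $\beta>0$. Here $R=R^T$. The sources are $R$, together with $\beta R-RAR$ if $\beta$ is finite and $RAR-\alpha R$ if $\alpha$ is finite. Assumption S corresponds to $(-\infty,1]$.
- **Block Gibbs.** $R=Z(Z^TAZ)^{-1}Z^T$ for some $Z$ with $Z^TAZ$ SPD, or $R=0$. The source is $R$.

Fix the types of $q$ splittings. A tuple $(A,R_1,\dots,R_q)$ of any order is *admissible* if $A$ is symmetric, each $R_i$ has its stated form, and every source is positive semidefinite. The matrix $A$ may be indefinite.

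Fix also indices $i(1),\dots,i(k)$ and scalars $h_{jl}$, and consider
$$
u^{(j)}=R_{i(j)}(b-Ay^{(j-1)})+\zeta^{(j)},\qquad y^{(j)}=y^{(0)}+\sum_{l\le j}h_{jl}u^{(l)},\qquad j=1,\dots,k. \tag{4}
$$
With $\zeta^{(j)}=0$ this is the *solver*. It includes (2), recursions of higher order, and additive or multiplicative combinations of splittings.

A *noise scheme* assigns to each source $\Sigma_\nu$ a numerical matrix $\Lambda^\nu\succeq0$, indexed by the steps that use the corresponding splitting. The sources contribute independently to the $\zeta^{(j)}$. The contributions of source $\nu$ at steps $j$ and $l$ have cross-covariance $\Lambda^\nu_{jl}\Sigma_\nu$. They are obtained as scalar linear combinations of independent draws from $\mathrm N(0,\Sigma_\nu)$, with at most one draw per step.

**Theorem 2.** *The following are equivalent.*

1. *There is a noise scheme for which the map $y^{(0)}\mapsto y^{(k)}$ in (4) preserves $\pi$, for every admissible tuple with $A$ SPD.*
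2. *For every admissible tuple, and all $b$ and $y^{(0)}$, the solver satisfies $\phi(y^{(k)})\le\phi(y^{(0)})$, where $\phi(x)=\frac12x^TAx-b^Tx$.*

*The sampler then satisfies (1) with the error operator of the solver.*

**Proof.** Appendix A.1. $\Box$

### 3.2 A single splitting

With one splitting, the error operator is $P(RA)$ for a polynomial $P$ with $P(0)=1$. The criterion depends only on $P$, and not on the recursion that generates it.

**Corollary 3.** *For one splitting that is symmetric on $[\alpha,\beta]$, the conditions of Theorem 2 hold if and only if*
$$
\lambda\,(1-P(\lambda)^2)\ge0\quad\text{on }[\alpha,\beta].
$$
*For one general splitting, they hold if and only if $P(\lambda)=(1-\lambda)^j$ for some $j\ge0$.*

**Proof.** Appendix A.1 shows that condition 2 is equivalent to $S+S^T-SAS^T\succeq0$. Here $S=g(RA)R$, where $P(\lambda)=1-\lambda g(\lambda)$.

In the symmetric case write $R=ZZ^T$ with $Z$ of full column rank. Admissibility says that $C=Z^TAZ$ has its spectrum in $[\alpha,\beta]$, and
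$$
S+S^T-SAS^T=Z\,(2g(C)-Cg(C)^2)\,Z^T.
$$
Since $2g-\lambda g^2=(1-P^2)/\lambda$, the stated condition is sufficient. The scalar tuples $A=\lambda$, $R=1$ show that it is necessary.

In the general case let $G$ be a plane rotation, and take $A=\pm I$ and $R=\pm(I-G)$. Both tuples have source zero and the same error operator $E=P(I-G)$. The condition reads $\pm(I-EE^T)\succeq0$. Hence the polynomial $P(1-z)$ has modulus one on the unit circle and equals one at $z=1$, so it is $z^j$. Conversely, each unaccelerated step is a descent step. $\Box$

For SPD $M$, the theorem of Fox and Parker corresponds to $[\alpha,\beta]=[\lambda_1,\lambda_n]$ and diagonal $\Lambda^\nu$. With the same sources, Corollary 3 realizes *every* polynomial bounded by one on that interval, by any recursion. For example, first-order Chebyshev iteration has $\alpha_j=1$. Their noise covariance is then $2M/\tau_j-A$, which is not positive semidefinite once $\tau_j>2/\lambda_n$. Correlated noise makes this iteration a sampler, even with only the sources of Assumption S.

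The corollary also shows where scalar coefficients stop. With the sources of Assumption S we need $|P|\le1$ on $[0,1]$. Markov's polynomial inequality then gives $P(\lambda_1)\ge1-2k^2\lambda_1$. Halving the error takes at least $\frac12\lambda_1^{-1/2}$ sweeps, even if $\lambda_1$ is the only small eigenvalue.

## 4 Acceleration by matrix polynomials

### 4.1 Finite termination

We now let the serial correlations be matrices, computed once from $A$.

**Theorem 4.** *Let $A$ be SPD and $1\le m\le n$. There is a randomized set-up that uses at most $4n$ products with $A$ and $O(n^2+n^3m^{-2}\log^2n)$ other flops. With probability one, it returns $O(n^2m^{-1}\log n)$ numbers representing a matrix $\Phi$, with at most $2n$ columns, such that*
$$
\Phi\Phi^T=A^{-1}.
$$
*Applying $\Phi$ or $\Phi^T$ takes $m-1$ products with $A$ and $O(mn+n^2m^{-1}\log^2n)$ other flops.*

**Proof.** Appendix A.2. $\Box$

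For standard normal $z$, the vector $\Phi(\Phi^Tb+z)$ has law exactly $\pi$. The same set-up serves for every $b$.

The proof computes $\Phi z$ by $m$ steps of the stationary iteration
$$
y^{(j+1)}=M^{-1}(Ny^{(j)}+c^{(j)}),\qquad y^{(0)}=0, \tag{5}
$$
for a diagonal $M$. The noise vectors lie in one subspace of dimension $s=\lceil n/m\rceil$. Their serial correlation is determined by orthogonal polynomials with $s\times s$ coefficients. The case $m=1$ is Cholesky sampling, and $m=n$ is a conjugate direction sampler. For sparse matrices the best choice lies between them.

**Corollary 5.** *Suppose that a product with $A$ costs $W$ flops, where $n\le W\le n^2$. After $O(nW)$ flops of set-up, and with $O(n\sqrt W)$ stored numbers, each exact independent sample from $\pi$ costs $O(n\sqrt W\log n)$ flops.*

**Proof.** Take $m=\lceil n\log n/\sqrt W\rceil$, which is at most $n$. $\Box$

### 4.2 Optimality

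A *linear sampler* is a fixed sequence of instructions acting on independent standard normal variables. An instruction adds two computed numbers, multiplies one by a constant, or applies $A$ to a vector of computed numbers. The instructions and constants may depend on $A$ in any way, so the set-up is unrestricted.

**Theorem 6.** *For Lebesgue almost every SPD matrix $A$ the following holds. If a linear sampler has output $\mathrm N(0,A^{-1})$ and uses $k\le(n-1)/2$ products with $A$, then it makes at least*
$$
\frac{(n-2k-1)^2}{4k+2}
$$
*multiplications by constants.*

**Proof.** Appendix A.3. $\Box$

Thus the term $n^2/m$ in Theorem 4 is necessary. If each product is charged $W\in[n,n^2]$ flops, minimizing over $k$ gives a total of $\Omega(n\sqrt W)$, within a factor $\log n$ of Corollary 5. The theorem does not exclude faster methods that exploit a particular sparsity pattern.

### 4.3 Acceleration of the Gibbs sampler

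When few eigenvalues are small, we apply Theorem 4 only to a subspace that nearly contains their eigenvectors. Fix $0<\theta\le\frac12$, $0<\delta<1$ and integers $r,d\ge1$. Put
$$
p=\min\{n,\lceil32r\log^2(4n^2/\delta)\rceil\},\qquad f(\lambda)=2+T_d\Big(\frac{1+\theta-2\lambda}{1-\theta}\Big).
$$

Let $\mathcal H$ be the orthogonal Hartley matrix, with entries $n^{-1/2}(\cos+\sin)(2\pi ij/n)$. Multiply its rows by independent random signs, and let $\Omega$ consist of $p$ distinct columns of the result. If $p<n$, choose these by $p$ independent uniform draws, replacing repeats by arbitrary unused columns. Then $\Omega^T\Omega=I$, and $\Omega$ and $\Omega^T$ can be applied in $O(n\log n)$ flops. Define
$$
Z=f(B)\,\Omega,\qquad A_c=Z^TAZ.
$$
Since $f\ge1$ on $[0,1]$, the $p\times p$ matrix $A_c$ is SPD. Both $Z$ and $A_c$ are used only as operators.

> **Algorithm 1: Matrix polynomial accelerated Gibbs sampler**
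>
> *Set-up.* Choose $1\le m\le p$. Apply Theorem 4 to $A_c$, obtaining $\Phi$ with $\Phi\Phi^T=A_c^{-1}$.
>
> *One cycle, from state $y$.*
> 1. Update $y$ by $d$ steps of the sampler in Lemma 1.
> 2. Draw a standard normal vector $z$.
> 3. Replace $y$ by $y+Z\Phi\,(\Phi^TZ^T(b-Ay)+z)$.

**Theorem 7.** *Let Assumption S hold, and let $\chi\ge\operatorname{cond}(A)$.*

1. *For almost every outcome of the set-up, a cycle preserves $\pi$ and satisfies (1), where $E$ is the error operator of the corresponding solver.*
2. *If at most $r$ eigenvalues of $M^{-1}A$ lie below $\theta$, then with probability at least $1-\delta$ over the set-up,*
$$
\|E\|_A\le11\sqrt{n\chi}\;e^{-d\sqrt\theta}.
$$
3. *A cycle takes at most $6md$ sweeps and $O(mn\log n+p^2m^{-1}\log^2n)$ other flops. The set-up takes at most $12pd$ sweeps and $O(pn\log n+p^3m^{-2}\log^2n)$ other flops.*

**Proof.** Appendix A.4. $\Box$

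As in (2), all parameters are independent of the iterates. A wrong choice of $r$ or $\theta$ may slow the chain, but does not change its invariant distribution.

**Corollary 8.** *Assume the hypotheses of Theorem 7, including that of part 2. Let $0<\varepsilon\le\frac12$, and let $\rho\ge\max\{\sqrt n,\|y^{(0)}-\mu\|_A\}$ for a fixed $y^{(0)}$. There is a choice of $d$ and $m$ such that, with probability at least $1-\delta$ over the set-up, one cycle from $y^{(0)}$ has law within $\varepsilon$ of $\pi$ in total variation. The costs in flops are*
$$
\tilde O\big(rW\theta^{-1/2}\big)\ \text{ for the set-up},\qquad \tilde O\big(W\theta^{-1/2}+r\sqrt W\,\theta^{-1/4}\big)\ \text{ per sample}.
$$
*In particular, $t\le\sqrt W$ samples cost $\tilde O((t+r)W\theta^{-1/2})$ in total. Here $\tilde O$ hides powers of $\log(n\chi\rho/(\varepsilon\delta))$.*

**Proof.** Take $d=\lceil\theta^{-1/2}\log(11\rho\sqrt{n\chi}/\varepsilon)\rceil$, so that $\|E\|_A\le\epsilon:=\varepsilon/\rho$. We use (1) and the inequality $-x-\log(1-x)\le x^2$ on $[0,\frac12]$. The Kullback-Leibler divergence of the output from $\pi$ is then at most $\frac12(\epsilon^2\rho^2+n\epsilon^4)\le\varepsilon^2$. Pinsker's inequality gives the accuracy claim.

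Take $m=\lceil p/\sqrt{Wd}\rceil$. Then
$$
mdW\le dW+p\sqrt{Wd},\qquad p^2/m\le p\sqrt{Wd},\qquad p^3/m^2\le pWd.
$$
Substitution in part 3 of Theorem 7 gives the costs. $\Box$

The choice $r=1$, $\theta=\min\{\lambda_1,\frac12\}$ recovers the Chebyshev cost up to logarithms. The choice $r=t\le\sqrt n$ removes the $t$ smallest eigenvalues from the cost of $t$ samples, with the set-up included.

## 5 Examples of operation counts

Suppose that $W=O(n)$ and that $\lambda_j$ is of order $(j/n)^a$. The value $a=4/3$ describes a squared Laplacian on a three-dimensional grid, the kind of prior used in the imaging example of Fox and Parker (2017).

Deflation with $r$ stored eigenvectors costs $n(n/r)^{a/2}+nr$ per sample, which is least at $r=n^{a/(a+2)}$. In Corollary 8 we take $r=n^{(a+2)/(a+4)}$, and for $a>4$ we use Corollary 5.

**Table 1.** Flops per sample after set-up, with logarithmic factors omitted.

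| Sampler | $\lambda_j\asymp(j/n)^a$ | $a=4/3$ | Any spectrum |
|---|---|---|---|
| Chebyshev | $n^{1+a/2}$ | $n^{5/3}$ | $n\sqrt\kappa$ |
| Chebyshev with stored eigenvectors | $n^{1+a/(a+2)}$ | $n^{7/5}$ | $n\min\{\sqrt\kappa,n\}$ |
| Corollaries 5 and 8 | $n^{1+\min\{a/(a+4),\,1/2\}}$ | $n^{5/4}$ | $n\min\{\sqrt\kappa,\sqrt n\}$ |

For $a=4/3$ our set-up costs $\tilde O(n^{15/8})$. None of the three methods uses the geometry of the model. Multigrid or nested dissection can be faster when that geometry is favourable. The table concerns samples drawn one at a time, since very large batches can also benefit from fast matrix multiplication.

## 6 Discussion

Theorem 2 identifies the property of a solver that makes it a sampler: it must decrease the quadratic form for a reason that does not depend on positive definiteness. For a single SSOR-type splitting, that requirement limits scalar acceleration to the square-root gain. Matrix coefficients go further by storing information about $A$, and Theorems 4 and 6 determine how much is needed for exact linear sampling.The gain in rate has two restrictions. It requires several samples with the same precision matrix, although the mean may change between them. It is also proved only in exact arithmetic, and we report no numerical experiments. The block Hankel matrix in Appendix A.2 can be very ill conditioned, so we make no claim at fixed precision. A stable version, and whether access to the entries of a sparse matrix can lower the exponent $3/2$, remain open.

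## A Appendix

Auxiliary notation is local to each subsection.

### A.1 Descent and invariance (Proof of Theorem 2)

Define, by backward recursion,
$$
F_j=h_{kj}I-\sum_{l>j}h_{l-1,j}F_lR_{i(l)}A,\qquad S=\sum_jF_jR_{i(j)}.
$$
Multiplying the $j$th equation for $u^{(j)}$ in (4) by $F_j$ and summing gives
$$
y^{(k)}=y^{(0)}+S(b-Ay^{(0)})+\sum_jF_j\zeta^{(j)}.
$$
Thus $E=I-SA$. For SPD $A$, invariance of $\pi$ is the identity
$$
\sum_\nu\sum_{j,l}\Lambda^\nu_{jl}F_j\Sigma_\nu F_l^T=S+S^T-SAS^T. \tag{6}
$$

Descent for all $b$ and $y^{(0)}$ means $S+S^T-S^TAS\succeq0$. This is equivalent to
$$
S+S^T-SAS^T\succeq0. \tag{7}
$$
Indeed, a vector on which a semidefinite form vanishes lies in its kernel, so either inequality forces $\ker S=\ker S^T$. We may therefore restrict to the orthogonal complement of this kernel. There both matrices are congruent to $S^{-1}+S^{-T}-A$.

**Condition 1 implies condition 2.** Fix all dimensions. Both sides of (6) are rational in the free entries of $A$, of the general and symmetric $R_i$, and of the matrices $Z$ that define the block updates.

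The identity holds on a non-empty open set. Take $A$ near $I$, general $R_i$ near $I$, symmetric $R_i$ near $\lambda I$ for some positive $\lambda\in(\alpha,\beta)$, and each $Z$ of full column rank. Hence (6) holds for all admissible tuples. Its left side is then positive semidefinite, which gives (7).

**Condition 2 implies condition 1.** For any tuple, admissible or not, and any vector $w$, put $f_j=F_j^Tw$ and $v_j=R_{i(j)}^Tf_j$. Then
$$
f_j=h_{kj}w-A\sum_{l>j}h_{l-1,j}v_l. \tag{8}
$$
Call $x=(w^Tv_j,\ v_j^TAv_l)_{j,l}$ the *record* of the tuple and $w$. Let $U_i$ and $V_i$ have as columns the $f_j$ and the $v_j$ with $i(j)=i$. By (8), the following are fixed linear functions of the record:
$$
C_i(x)=U_i^TV_i,\qquad L_\nu(x)=U_i^T\Sigma_\nu U_i,\qquad \ell(x)=w^T(S+S^T-SAS^T)w.
$$
Here source $\nu$ belongs to splitting $i$.

By taking direct sums and scaling $w$, the records of admissible tuples form a convex cone $\mathcal D$. Put
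$$
\mathcal L=\mathcal D-\mathcal D,\qquad\mathcal C=\{x\in\mathcal L:L_\nu(x)\succeq0\text{ for all }\nu\}.
$$
By (7), $\ell\ge0$ on $\mathcal D$. The main step is to show that $\mathcal D$ is dense in $\mathcal C$.

*Step 1: a non-degenerate record.* Let $\mathcal N_i$ be the space of vectors $c$ with $V_ic=0$ for all admissible tuples and all $w$. Call an admissible tuple *strict* if $R+R^T\succ0$ for each general splitting. For a strict tuple,
$$
c^TC_ic=(U_ic)^TR_i^T(U_ic)\ge0,
$$
and equality implies $V_ic=0$.

Now $V_ic$ is polynomial in the general splittings. With everything else fixed, all choices of these near a small positive multiple of $I$ are strict. So if $V_ic=0$ for all strict tuples, then $c\in\mathcal N_i$. A direct sum of finitely many strict tuples therefore gives $x_1\in\mathcal D$ with $\ker C_i(x_1)=\mathcal N_i$ for all $i$.

*Step 2: density.* Let $x\in\mathcal C$ and $x_t=x+tx_1\in\mathcal C$, where $t>0$. Each $C_i(x_t)$ vanishes on $\mathcal N_i$. On a complement of $\mathcal N_i$, some maximal minor is a non-zero polynomial in $t$. So $\ker C_i(x_t)=\mathcal N_i$ for all $i$ and all but finitely many $t$. Fix such a $t$.

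Changing the signs of $A$ and all the $R_i$ changes the sign of the record. Hence $x_t$ is the record of a direct sum of an admissible tuple and a negated admissible tuple. This sum retains the required symmetries, and the identity $RAR=R$ for block updates. In it, $U_i^TV_ic=0$ implies $c\in\mathcal N_i$, and hence $V_ic=0$.

Consequently there is a projector $\Theta_i$ with kernel $(\operatorname{range}U_i)^\perp$ that fixes $\operatorname{range}V_i$. Its transpose projects onto $\operatorname{range}U_i$. Replace $R_i$ by $\hat R_i=\Theta_iR_i\Theta_i^T$. Then
$$
\hat R_i^T=R_i^T\Theta_i^T,\qquad \hat R_i^TU_i=V_i,\qquad \hat R_iA\hat R_i^T=\Theta_iR_iAR_i^T\Theta_i^T .
$$
By (8) the record is unchanged. Each source becomes $\Theta_i\Sigma_\nu\Theta_i^T$, which is positive semidefinite because $L_\nu(x_t)\succeq0$.

For a block update we have $\hat R\succeq0$ and $\hat RA\hat R=\hat R$. So $\hat R=0$, or $\hat R=ZZ^T$ with $Z^TAZ=I$. The new tuple is therefore admissible, and $x_t\in\mathcal D$. Letting $t\to0$ gives $\ell\ge0$ on $\mathcal C$.

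*Step 3: duality.* Take $x_0$ in the relative interior of $\mathcal D$. For $x\in\mathcal L$ and small $\epsilon$ we have $L_\nu(x_0\pm\epsilon x)\succeq0$. Hence $L_\nu(x)$ vanishes on $\ker L_\nu(x_0)$. We may therefore restrict each $L_\nu$ to the range of $L_\nu(x_0)$, where $L_\nu(x_0)\succ0$.

The semidefinite Farkas lemma states that if a linear map $L$ into symmetric matrices takes a positive definite value, and $L(x)\succeq0$ implies $\ell(x)\ge0$, then $\ell=\operatorname{tr}(\Lambda L)$ for some $\Lambda\succeq0$. Applied to $\bigoplus_\nu L_\nu$ on $\mathcal L$, it gives
$$
\ell=\sum_\nu\operatorname{tr}(\Lambda^\nu L_\nu),\qquad\Lambda^\nu\succeq0.
$$
Since $w$ is arbitrary, this is (6). $\Box$

### A.2 A fast square root (Proof of Theorem 4)

Let $s=\lceil n/m\rceil$. Extend $A$ by an identity block to order $ms<2n$, and discard the extra rows of $\Phi$ at the end. We may thus work with order $ms$. Put
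$$
D=\operatorname{diag}(d_1I_s,\dots,d_mI_s),\qquad V=[c_1I_s,\dots,c_mI_s]^T.
$$
The first lemma is a variant of a result of Eberly et al. (2007).

**Lemma 9.** *For SPD $A$, the determinant of $\mathcal K=[V,ADV,\dots,(AD)^{m-1}V]$ is a non-zero polynomial in the $c_i$ and $d_i$.*

**Proof.** For $m=1$ it is $c_1^s$. For $m>1$, set $d_m=0$, and let primes denote the corresponding objects for the leading $m-1$ blocks. Then
$$
\mathcal K=A\left[\,A^{-1}V,\ \begin{pmatrix}D'\mathcal K'\\0\end{pmatrix}\right].
$$
So $\det\mathcal K=\pm\det A\,\det Y\,\det D'\,\det\mathcal K'$, where $Y$ is the last block of $A^{-1}V$. At $c=(0,\dots,0,1)$, $Y$ is a principal block of $A^{-1}$ and is non-singular. By induction, every factor is a non-zero polynomial. $\Box$

The next lemma uses standard divide-and-conquer techniques; compare Beckermann and Labahn (1994) and, for scalar polynomials, Bostan et al. (2010).

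**Lemma 10.** *Let $H=[H_{i+j}]_{0\le i,j<m}$ be SPD, with symmetric $s\times s$ blocks. A matrix $J$ with $JJ^T=H^{-1}$ can be represented by $O(ms^2\log2m)$ numbers. These can be computed in $O(ms^3\log^22m)$ flops. Applying $J$ or $J^T$ then takes $O(ms^2\log^22m)$ flops.*

**Proof.** Set $H_i=0$ for $i>2m-2$. We construct monic matrix polynomials $P_j(z)=\sum_{l\le j}P_{jl}z^l$ such that
$$
\sigma_j(i):=\sum_lH_{i+l}P_{jl}=0\qquad(0\le i<j).
$$
Start from $P_{-1}=0$ and $P_0=I$. For $j<m$, let $\mathbf p_j$ be the block column of coefficients of $P_j$. Then $\Delta_j:=\sigma_j(j)=\mathbf p_j^TH\mathbf p_j$ is SPD. Put $b_0=0$, $b_j=\Delta_{j-1}^{-1}\Delta_j$ for $j\ge1$, and
$$
a_j=\Delta_j^{-1}\big(\sigma_j(j+1)-\sigma_{j-1}(j)b_j\big),\qquad P_{j+1}=zP_j-P_ja_j-P_{j-1}b_j.
$$
Then $\sigma_{j+1}(i)=\sigma_j(i+1)-\sigma_j(i)a_j-\sigma_{j-1}(i)b_j$ vanishes for $i\le j$, as required.

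The matrix $\mathcal P=[\mathbf p_0,\dots,\mathbf p_{m-1}]$ is unit triangular, and $\mathcal P^TH\mathcal P=\operatorname{diag}(\Delta_j)$. With Cholesky factors $\Delta_j=L_jL_j^T$, we take $J=\mathcal P\operatorname{diag}(L_j^{-T})$.

*Computing the representation.* Define
$$
\Psi_j=\begin{pmatrix}zI-a_j&I\\-b_j&0\end{pmatrix},\qquad\Psi_{j,t}=\Psi_j\cdots\Psi_{j+t-1},\qquad\omega_j(i)=[\sigma_j(i),\sigma_{j-1}(i)].
$$
Then $[P_{j+t},P_{j+t-1}]=[P_j,P_{j-1}]\Psi_{j,t}$. Writing $\Psi_{j,t}[l]$ for the coefficient of $z^l$, we obtain
$$
\omega_{j+t}(i)=\sum_{l=0}^t\omega_j(i+l)\,\Psi_{j,t}[l]. \tag{9}
$$

We compute $\Psi_{j,t}$ recursively from the window of values $\omega_j(i)$ with $\max(0,j-1)\le i\le j+2t-1$. For $t=1$, the formulas above take $O(s^3)$ flops. Otherwise write $t=t_1+t_2$ with $t_1=\lceil t/2\rceil$. Compute $\Psi_{j,t_1}$, obtain the window for $(j+t_1,t_2)$ from (9), compute $\Psi_{j+t_1,t_2}$, and multiply.

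The largest index needed in (9) is $j+2t-1$, so the given window suffices. By the fast Fourier transform, the correlation (9) and the final product cost $O(s^3t\log2t)$. Starting from $\omega_0(i)=[H_i,0]$ and $t=m$ gives the stated cost. We retain every $\Psi_{j,t}$ in the recursion tree and every $L_j$, which gives the stated storage.

*Applying $\mathcal P$.* The blocks of $\mathcal Pw$ are the coefficients of $\sum_jP_j(z)w_j=[I,0]\psi_{0,m}$, where
$$
\psi_{j,1}=\begin{pmatrix}w_j\\0\end{pmatrix},\qquad\psi_{j,t}=\psi_{j,t_1}+\Psi_{j,t_1}\psi_{j+t_1,t_2}.
$$
Each node multiplies a vector polynomial by a stored matrix polynomial, in $O(s^2t\log2t)$ flops. For $\mathcal P^T$, reverse these steps and replace each convolution by its transpose, which has the same cost. $\Box$

To prove the theorem, draw the $c_i$ and $d_i$ independently and uniformly from $(1,2)$. Put
$$
G=I-DA,\qquad U=DV,\qquad K=[U,GU,\dots,G^{m-1}U].
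$$
The matrix $K$ has the same column space as $D\mathcal K$. By Lemma 9 it is non-singular with probability one.

Since $G^TA=AG$, the SPD matrix $H=K^TAK$ has blocks $H_{i+j}$, where $H_i=U^TAG^iU$. Computing these one column at a time takes $(2m-1)s\le4n$ products with $A$. Products with $D$, $U$ and $U^T$ cost $O(n)$ each, for a further $O(n^2)$ flops.

Let $\Phi=KJ$, with $J$ from Lemma 10. Then
$$
\Phi\Phi^T=K(K^TAK)^{-1}K^T=A^{-1}.
$$
Horner's rule evaluates $K\gamma=\sum_jG^jU\gamma_j$ with $m-1$ products with $A$ and $O(mn)$ other flops. This is (5) with $M=D^{-1}$ and $c^{(j)}=V\gamma_{m-1-j}$. The blocks $U^T(G^T)^jx$ of $K^Tx$ have the same cost. Substituting $s\le2n/m$ in Lemma 10 completes the proof. $\Box$

### A.3 The lower bound (Proof of Theorem 6)

We combine parameter counting, in the tradition of Motzkin (1955), with a compression argument like that of Gennaro and Trevisan (2000). For almost every $A$, its $n(n+1)/2$ upper triangular entries are algebraically independent over $\mathbb Q$. Fix such an $A$.

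Suppose that the sampler computes $z\mapsto\Phi z$ using $c$ constants. Reversing its instructions computes $\Phi^T$ with the same constants and $k$ products. So $b\mapsto\Phi\Phi^Tb=A^{-1}b$ takes $2k$ products. Append one more product, applied to $A^{-1}b$. We call this a *run*; it has $q=2k+1$ products.

We execute several runs while maintaining a field $\mathbb K\subset\mathbb R$ and a matrix $U$ with independent columns. The entries of $U$ and $AU$ always lie in $\mathbb K$. Initially $U$ is empty and $\mathbb K$ is generated by the constants, so its transcendence degree is at most $c$.

Suppose that a run asks for $Av$, with $v\in\mathbb K^n$, when $U$ has $j$ columns. If $v\in\operatorname{range}U$, the answer already lies in $\mathbb K^n$. Otherwise we append $v$ to $U$ and adjoin the entries of $Av$ to $\mathbb K$. The $j$ independent linear relations
$$
U^T(Av)=(AU)^Tv \tag{10}
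$$
show that this raises the transcendence degree by at most $n-j$.

Start each run with a coordinate vector $b\notin\operatorname{range}(AU)$. By the end of the run, $b$ lies in that range. At the step where it enters,
$$
Av=AU\gamma+\beta b
$$
for some real $\gamma$ and $\beta$. Since $U^TAU$ is invertible, (10) determines $\gamma$ as a vector over $\mathbb K(\beta)$. This step therefore raises the transcendence degree by at most one. In run $t$ we have $j\le tq-1$, so the saving over the general bound is at least $n-tq$.

Perform $\lfloor n/q\rfloor$ runs, and then complete $U$ to a basis by asking for products with coordinate vectors. Now $A=(AU)U^{-1}$ has entries in $\mathbb K$, so
$$
\frac{n(n+1)}2\le c+\sum_{j=0}^{n-1}(n-j)-\sum_{t=1}^{\lfloor n/q\rfloor}(n-tq).
$$
Hence $c\ge\int_1^{n/q}(n-tq)\,dt=(n-q)^2/(2q)$. $\Box$

### A.4 Accelerated sampler convergence (Proof of Theorem 7)

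The next lemma is the usual analysis of a subsampled randomized transform (Ailon and Chazelle, 2009; Tropp, 2011).

**Lemma 11.** *Let $Y$ be a fixed matrix with at most $r$ orthonormal columns. With probability at least $1-\delta$, $Y^T\Omega\Omega^TY\succeq I/(2n)$.*

**Proof.** If $p=n$, then $\Omega$ is orthogonal. Otherwise put $L=\log(4n^2/\delta)$, and let $X=\mathcal H^TD_\pm Y$, where $D_\pm$ is the diagonal matrix of signs. The entries of $\mathcal H$ have modulus at most $\sqrt{2/n}$. By Hoeffding's inequality and a union bound, all $X_{ij}^2\le4L/n$ except with probability $\delta/2$.

Condition on such signs. The outer products of the $p$ sampled rows of $X$ are independent, have mean $I/n$, and have norm at most $4rL/n$.

We use the matrix Chernoff bound (Tropp, 2012). It concerns a sum of independent positive semidefinite matrices of order at most $r$ and norm at most $\beta$. If the sum has mean $\gamma I$, it dominates $\gamma I/2$ except with probability $re^{-\gamma/(8\beta)}$. Here $\gamma=p/n$, and the failure probability is at most $re^{-L}\le\delta/2$.

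Each row is drawn at most $p$ times. So the sum over distinct rows dominates $I/(2n)$. $\Box$

**Part 1.** Let $\Pi_Z=ZA_c^{-1}Z^TA$, the $A$-orthogonal projector onto the range of $Z$. Step 3 of the cycle has error operator $I-\Pi_Z$ and noise covariance
$$
ZA_c^{-1}Z^T=A^{-1}-(I-\Pi_Z)A^{-1}(I-\Pi_Z)^T.
$$
It therefore preserves $\pi$. By Lemma 1 so does the whole cycle, and $E=(I-\Pi_Z)Q_d(B)$.

**Part 2.** Let $\mathcal U$ and $\mathcal U_0$ be spanned by the eigenvectors of $B$ with eigenvalues below $\theta$ and $\theta/2$, respectively. Let $Y$ be a Euclidean orthonormal basis of $A\mathcal U$, and assume the event in Lemma 11.

Take $u\in\mathcal U_0$ and put $u'=f(B)^{-1}u$. By (3),
$$
\|u'\|_A\le2e^{-d\sqrt\theta}\|u\|_A.
$$
By Lemma 11 there is a vector $c$ with $Y^T\Omega c=Y^Tu'$ and $\|c\|_2\le\sqrt{2n}\,\|u'\|_2$. Put $v=\Omega c$. Then $v-u'$ is $A$-orthogonal to $\mathcal U$, so
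$$
\|v-u'\|_A\le\|v\|_A\le\sqrt{2n\chi}\,\|u'\|_A.
$$
Now $f(B)v=Zc$, and $|f|\le3$ on $[\theta,1]$. Therefore
$$
\|(I-\Pi_Z)u\|_A\le\|Zc-u\|_A=\|f(B)(v-u')\|_A\le6\sqrt{2n\chi}\,e^{-d\sqrt\theta}\|u\|_A.
$$

By Lemma 1, $Q_d(B)$ maps $\mathcal U_0$ into itself with norm at most one. On the $A$-orthogonal complement of $\mathcal U_0$ its norm is at most $2e^{-d\sqrt\theta}$. Hence
$$
\|E\|_A\le(6\sqrt{2n\chi}+2)e^{-d\sqrt\theta}\le11\sqrt{n\chi}\,e^{-d\sqrt\theta}.
$$

**Part 3.** Applying $Z$ or $Z^T$ takes $d$ sweeps and one Hartley transform. A product with $A_c$ thus takes $2d+1\le3d$ sweeps and $O(n\log n)$ other flops. The set-up uses at most $4p$ such products.

A cycle uses $2m-2$ products with $A_c$, a further $2d+1$ sweeps in step 3, and $d$ sweeps in step 1. The total is $d+(2m-1)(2d+1)\le6md$ sweeps. The remaining flops are those of Theorem 4 at order $p$. $\Box$

## References

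Adler, S. L. (1981). Over-relaxation method for the Monte Carlo evaluation of the partition function for multiquadratic actions. *Phys. Rev. D* 23.

Ailon, N. and Chazelle, B. (2009). The fast Johnson-Lindenstrauss transform and approximate nearest neighbors. *SIAM J. Comput.* 39.

Aune, E., Eidsvik, J. and Pokern, Y. (2013). Iterative numerical methods for sampling from high dimensional Gaussian distributions. *Stat. Comput.* 23.

Beckermann, B. and Labahn, G. (1994). A uniform approach for the fast computation of matrix-type Padé approximants. *SIAM J. Matrix Anal. Appl.* 15.

Bostan, A., Salvy, B. and Schost, É. (2010). Fast conversion algorithms for orthogonal polynomials. *Linear Algebra Appl.* 432.

Chen, T., Huber, C., Lin, E. and Zaid, H. (2025). Preconditioning without a preconditioner: faster ridge-regression and Gaussian sampling with randomized block Krylov subspace methods. arXiv:2501.18717.

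Chewi, S., de Dios Pont, J., Li, J., Lu, C. and Narayanan, S. (2023). Query lower bounds for log-concave sampling. arXiv:2304.02599.

Dereziński, M., Musco, C. and Yang, J. (2025). Faster linear systems and matrix norm approximation via multi-level sketched preconditioning. *Proc. SODA*.

Dogariu, E. (2026). Sharp lower bounds for parallel log-concave sampling. arXiv:2611.15849.

Drori, Y. and Teboulle, M. (2014). Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.* 145.

Eberly, W., Giesbrecht, M., Giorgi, P., Storjohann, A. and Villard, G. (2007). Faster inversion and other black box matrix computations using efficient block projections. *Proc. ISSAC*.

Fox, C. and Parker, A. (2014). Convergence in variance of Chebyshev accelerated Gibbs samplers. *SIAM J. Sci. Comput.* 36.

Fox, C. and Parker, A. (2017). Accelerated Gibbs sampling of normal distributions using matrix splittings and polynomials. *Bernoulli* 23. arXiv:1505.03512.

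Gennaro, R. and Trevisan, L. (2000). Lower bounds on the efficiency of generic cryptographic constructions. *Proc. FOCS*.

Goodman, J. and Sokal, A. D. (1989). Multigrid Monte Carlo method. Conceptual foundations. *Phys. Rev. D* 40.

Helton, J. W., Klep, I. and McCullough, S. (2012). The convex Positivstellensatz in a free algebra. *Adv. Math.* 231.

Leimkuhler, B. and Matthews, C. (2013). Rational construction of stochastic numerical methods for molecular sampling. *Appl. Math. Res. Express*.

Motzkin, T. S. (1955). Evaluation of polynomials and evaluation of rational functions. *Bull. Amer. Math. Soc.* 61.

Nicolaides, R. A. (1987). Deflation of conjugate gradients with applications to boundary value problems. *SIAM J. Numer. Anal.* 24.

Parker, A. and Fox, C. (2012). Sampling Gaussian distributions in Krylov spaces with conjugate gradients. *SIAM J. Sci. Comput.* 34.

Peng, R. and Vempala, S. (2021). Solving sparse linear systems faster than matrix multiplication. *Proc. SODA*.

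Roberts, G. O. and Sahu, S. K. (1997). Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler. *J. R. Stat. Soc. B* 59.

Rue, H. (2001). Fast sampling of Gaussian Markov random fields. *J. R. Stat. Soc. B* 63.

Chow, E. and Saad, Y. (2014). Preconditioned Krylov subspace methods for sampling multivariate Gaussian distributions. *SIAM J. Sci. Comput.* 36.

Tropp, J. A. (2011). Improved analysis of the subsampled randomized Hadamard transform. *Adv. Adapt. Data Anal.* 3.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Vono, M., Dobigeon, N. and Chainais, P. (2022). High-dimensional Gaussian sampling: a review and a unifying approach based on a stochastic proximal point algorithm. *SIAM Rev.* 64.

Zhou, H. and Suzuki, T. (2026). On complexity of Gaussian sampling. arXiv:2610.20492.
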